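# The Variance Collapse Threshold of Stein Variational Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many particles Stein variational gradient descent (SVGD) needs to retain the variance of a $d$-dimensional standard Gaussian, when it runs in continuous time with its default kernel and median bandwidth. The answer is $\exp(\Theta(\sqrt{d\log d}))$. For $d\le n\le e^{o(\sqrt d)}$ particles we also identify the collapsed variance: for all but a vanishing fraction of time, the particles have total variance $(1+o(1))\log n$, where the target has $d$. The results hold for almost every initialisation, including exact samples from the target. Earlier quantitative work treated $n$ proportional to $d$ and assumed convergence to a nearly orthogonal configuration. We assume neither convergence nor any geometric structure. Finally, we show that $O(d)$ particles prevent collapse once the factor $\log n$ is removed from the bandwidth.

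## 1. Introduction

Particle methods represent a probability distribution $p$ by a finite set of interacting points. A prominent example is *Stein variational gradient descent* (SVGD; Liu & Wang, 2016), which in continuous time moves $X=(x_1,\dots,x_n)\in(\mathbb R^d)^n$ according to

$$\dot x_i=\sum_{j=1}^n\big[k(x_j,x_i)\nabla\log p(x_j)+\nabla_{x_j}k(x_j,x_i)\big].\tag{1}$$

We omit the customary factor $1/n$, which only rescales time. The default kernel is Gaussian, with bandwidth set by the *median heuristic*:

$$k(x,y)=\exp\Big(-\frac{|x-y|^2}{2h}\Big),\qquad h=\frac{\operatorname{median}\{|x_i-x_j|^2:i<j\}}{2\kappa}.\tag{2}$$

Liu and Wang take $\kappa=\log n$. The two middle values are averaged when the number of pairs is even. The bandwidth is recomputed as the particles move, and is held fixed in the gradient in Eq. 1. For the target $p=\mathcal N(0,I_d)$, which we study throughout, the flow is

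$$\dot x_i=F_i(X)\overset{\rm def}{=}\sum_{j=1}^nk(x_i,x_j)\Big(\frac{x_i-x_j}{h}-x_j\Big).\tag{3}$$

**Definition 1.1.** The *total variance* of the particles is $V(X)=\frac1n\sum_i|x_i-\bar x|^2$, where $\bar x$ is their mean. The *long-run average* of a function $f\ge0$ along a trajectory is
$$\langle f\rangle=\limsup_{T\to\infty}\frac1T\int_0^Tf(X(t))\,dt .$$
The *fraction of time* spent in a set is the long-run average of its indicator.

An accurate approximation has $V\approx d$. In high dimension SVGD returns a much smaller value, a failure known as *variance collapse* (Zhuo et al., 2018). Ba et al. (2022) computed the equilibrium variance when $n$ and $d$ grow proportionally, assuming that the converged particles are nearly orthogonal. Mean-field theory, on the other hand, shows that the method is consistent with infinitely many particles and a fixed kernel. This leaves a basic question unanswered: *how many particles does SVGD, in its default configuration, need to avoid variance collapse in dimension $d$?*

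We answer it up to a constant factor in the exponent. The paper makes three contributions.

1. In Sec. 3.1, we prove that the total variance is asymptotic to $\log n$ for $d\le n\le e^{o(\sqrt d)}$. Collapse persists up to $n=\exp(c\sqrt{d\log d})$, so **no polynomial number of particles prevents it**.
2. In Sec. 3.2, we prove that $\exp((1+o(1))\sqrt{d\log d})$ particles recover the correct variance. We also show that linearly many prevent collapse when $\kappa=1$.
3. In Sec. 4, we give the underlying theory. Its centre is a pointwise inequality: a configuration with the wrong variance must expand a suitably weighted phase-space volume, which cannot go on indefinitely.

Appendix A contains the remaining proofs. Throughout, $n\ge10$ and $\kappa\ge1$, "almost every" refers to Lebesgue measure on initial configurations, and $c,C$ denote positive absolute constants.

## 2. Related Work

The infinite-particle limit of SVGD has been studied extensively (Liu, 2017; Lu et al., 2019; Korba et al., 2020). Shi & Mackey (2023) gave the first finite-particle rate in kernel Stein discrepancy. Banerjee et al. (2025) improved it to order $n^{-1/2}$ for time averages, by tracking the entropy of the joint law of the particles relative to $p^{\otimes n}$. These rates concern a fixed kernel and do not locate the onset of collapse. Priser et al. (2024) ask what SVGD converges to at fixed $n$, and answer the question for a variant with added noise.

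Zhuo et al. (2018) attributed variance collapse to the weakening of the repulsive force in high dimension. The closest work to ours is the conditional, proportional-limit analysis of Ba et al. (2022). Linear kernels behave differently: they can match the covariance of a Gaussian once $n>d$ (Liu & Wang, 2018; see also Liu et al., 2023).

Our proofs borrow three ideas. Lemma 4.4 is a pathwise form of the entropy argument of Banerjee et al. (2025); what is new is the choice of reference measure. Lemma 4.2 bounds an energy by a positive definite minorant, as in the linear programming method (Yudin, 1993; Cohn & Kumar, 2007). Its degree-one case is the argument that makes the simplex optimal for coupled random features (Reid et al., 2023, Lemma A.1). Lemma 4.7 uses the positive random features of Choromanski et al. (2021).

## 3. The Collapse Threshold

### 3.1. The Logarithmic Law

Let $\kappa=\log n$. If $n\le d+1$, substitution into Eq. 3 shows that a centred regular simplex is stationary exactly when $V=\log n$. For larger $n$ no such simplex exists, but the same value continues to govern the dynamics. We measure deviation from it by

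$$\omega(X)\overset{\rm def}{=}\Big|\log\frac{1+V(X)/\log n}{2}\Big|.$$

**Theorem 3.1 (Logarithmic law).** *There are absolute constants $c_0,d_0,C>0$ with the following property. Let $\kappa=\log n$, $d\ge d_0$, $n\log n\ge d$ and $\log n\le c_0d$. Put*
$$\varepsilon=\frac{(\log n)^2}{d}+\frac1{\log n}.$$

*(a) For almost every initialisation, $\langle\omega\rangle\le C(\varepsilon+\sqrt\varepsilon)$.*

*(b) Suppose the particles start as independent samples from $p$, and let $T>0$. With probability at least $1-1/d$,*
$$\frac1T\int_0^T\omega(X(t))\,dt\le C(\varepsilon_T+\sqrt{\varepsilon_T}),\qquad \varepsilon_T=\varepsilon+\frac{(\log d)^2}{T}.$$

Part (b) shows that SVGD destroys an exact sample within polylogarithmic time, in the units of Eq. 1. Markov's inequality turns part (a) into the following statement.

**Corollary 3.2 (The collapsed variance is $\log n$).** *Let $\kappa=\log n$ and $d\to\infty$, with $n\log n\ge d$ and $\log n=o(\sqrt d)$. Fix $\tau>0$. Almost every trajectory has $|V/\log n-1|>\tau$ for a fraction $o(1)$ of the time. If such a trajectory converges, its limit has $V=(1+o(1))\log n$.*

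For example, increasing the number of particles from $d$ to $d^{10}$ multiplies the variance by only ten, asymptotically.

**Corollary 3.3 (Collapse below the threshold).** *Let $\kappa=\log n$. There is an absolute $c>0$ such that, for all large $d$ and all $10\le n\le\exp(c\sqrt{d\log d})$, almost every trajectory has $V\ge d/100$ for at most $1\%$ of the time.*

*Proof.* If $n\log n<d$, Lemma 4.3 below gives $\limsup_tV\le3n=o(d)$. Otherwise Theorem 3.1 applies with $\varepsilon\le c^2\log d+1$. For large $d$, the event $V\ge d/100$ forces $\omega\ge\frac13\log d$. The fraction of such times is therefore at most $3C(\varepsilon+\sqrt\varepsilon)/\log d$, which is below $1/100$ for small $c$ and large $d$. ∎

### 3.2. Escaping Collapse

The lower bound has the right order in the exponent.

**Theorem 3.4 (No collapse above the threshold).** *Let $\kappa=\log n$ and fix $\tau>0$. Let $d\to\infty$ with $\log n\ge(1+\tau)\sqrt{d\log d}$ and $\log n=o(d)$. Then, for almost every initialisation,*
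$$\big\langle|V/d-1|\big\rangle=o(1).$$

In Corollary 3.2 and Theorem 3.4, the $o(1)$ terms do not depend on the initialisation.

A heuristic, which the proofs do not use, explains the threshold. If the particles spread over a sphere, the exponent of a kernel entry has median $-\kappa$ and fluctuations of size $\kappa/\sqrt d$. The *mean* entry then exceeds the median entry by a factor of about $e^{\kappa^2/2d}$. While $V\ll d$, balancing repulsion against drift gives $V\approx\kappa e^{\kappa^2/2d}$. This reaches order $d$ at $\kappa\approx\sqrt{d\log d}$.

The superpolynomial requirement comes from the logarithm in the bandwidth.

**Theorem 3.5 (Without the logarithm, linearly many particles suffice).** *Let $\kappa=1$ and $n\ge d\ge100$. For almost every initialisation,*
$$\big\langle(1-V/d)_+^2\big\rangle\le C\big(d/n+d^{-1/2}\big).$$

## 4. From Volume to Variance: the Theory

We work on the open, full-measure set $\Omega=\{h>0\}$. Rescale the particles to $y_i=x_i/\sqrt h$, with mean $\bar y$, and write

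$$r_i=|y_i|^2,\quad G_{ij}=y_i^\top y_j,\quad s_{ij}=\tfrac12|y_i-y_j|^2,\quad w_i=e^{-r_i/2}.$$

The kernel matrix is $K_{ij}=e^{-s_{ij}}=w_iw_je^{G_{ij}}$, and the off-diagonal $s_{ij}$ have median $\kappa$. The second moment and its normalisations are

$$m=\frac1n\sum_i|x_i|^2,\qquad v=\frac md,\qquad z=\frac m\kappa,\qquad \bar r=\frac mh .$$

We set $A=\kappa^2/d$, and define three sums over ordered pairs:

$$S=\sum_{i\ne j}K_{ij},\qquad E=\sum_{i\ne j}K_{ij}s_{ij},\qquad\Gamma=\sum_{i\ne j}K_{ij}G_{ij}.$$

### 4.1. Static Inequalities

The first lemma records what the median controls. Let $D$ and $s_0$ be the averages of $e^{\kappa-s_{ij}}$ and $s_{ij}$ over pairs $i\ne j$. Put $s_1=E/S$ and $\sigma=s_0-s_1$. Then

$$V/h=(1-\tfrac1n)s_0,\qquad\bar r=(1-\tfrac1n)s_0+|\bar y|^2.\tag{4}$$

When $\kappa=\log n$, we have $S=(n-1)D$.

**Lemma 4.1 (Median versus mean).** *Every $X\in\Omega$ satisfies*

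$$D\ge\tfrac12,\qquad s_0\ge\tfrac\kappa2,\qquad s_1\le\kappa-\log D\le s_0,\qquad D\sigma\ge\tfrac12(D-1)\log D.$$

*In particular, $\sigma\ge0$, $s_1\le2\kappa$ and $\bar r\ge0.45\kappa$.*

Next consider the off-diagonal part of the squared kernel Stein discrepancy (Chwialkowski et al., 2016; Liu et al., 2016) between the $y_i$ and $\mathcal N(0,\alpha^{-1}I_d)$. Up to a factor $n^2$, it is

$$U(\alpha)\overset{\rm def}{=}dS-2(1+\alpha)E+\alpha^2\Gamma .$$

Positive definiteness alone would let $U$ cancel the entire diagonal part. Part (c) below limits this cancellation.

**Lemma 4.2 (Energy bounds).** *Let $W=\sum_iw_i$.*

*(a) We have $W^2\le S+n$ and $\Gamma\ge-\min\{n/e,W\}$.*

*(b) For every real $\alpha$, $U(\alpha)+nd+\alpha^2n\bar r\ge0$.*

*(c) Let $\kappa=\log n$, and let $N$ be the least odd integer with $N\ge\kappa/100+2$. There is an absolute $\alpha_0$ such that, for $\alpha\ge\alpha_0$,*
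$$U(\alpha)/\alpha\ge-2-nd/\alpha-2\alpha N\min\{n,2^NW\}.$$

### 4.2. Volume Production

**Lemma 4.3 (The flow is global).** *Every solution of Eq. 3 that starts in $\Omega$ exists and remains in $\Omega$ for all $t\ge0$. It satisfies $\limsup_tm\le3n$ and*
$$\tfrac n2\dot m=E-h\Gamma-nm.\tag{5}$$

For a continuous function $\lambda:(0,\infty)\to(0,1]$, let $\psi(X)=\frac n2\int_1^{m(X)}\lambda(u)^{-1}du$. Call $\lambda$ *admissible* if $e^{-\psi}$ is integrable, and let $\nu_\lambda\propto e^{-\psi}$ be the resulting probability measure. The choice $\lambda\equiv1$ gives $p^{\otimes n}$. The *volume production*

$$\mathcal D_\lambda\overset{\rm def}{=}\operatorname{div}F-\nabla\psi^\top F$$

is the rate at which the flow expands $\nu_\lambda$-volume. It is defined almost everywhere.

**Lemma 4.4 (Volume budget).** *If $\lambda$ is admissible, then for every $T>0$,*
$$\mathbb E_{X(0)\sim\nu_\lambda}\exp\int_0^T\mathcal D_\lambda(X(t))\,dt\le1.$$
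*For almost every initialisation, $\limsup\frac1T\int_0^T\mathcal D_\lambda(X(t))\,dt\le0$ as $T\to\infty$ through the integers.*

**Lemma 4.5 (Formula for the volume production).** *Write $\lambda=\lambda(m)$ and $\alpha=h/\lambda$. Almost everywhere,*

$$\mathcal D_\lambda=n\Big(\frac m\lambda-d\Big)+\frac{U(\alpha)}\alpha+(1-\lambda)\Big(\frac{dS-2E}h-\frac E\lambda\Big)+R,\tag{6}$$

*where the term $R$ comes from the moving bandwidth and satisfies $|R|\le6n\sqrt{d/\kappa}\,(v+1/h)$.*

We choose $\lambda$ to track the current variance, with a small tilt towards $m=\kappa$. Let $\ell(z)=z-1$ for $z\le1$ and $\ell(z)=\log z$ for $z\ge1$. Define

$$\delta=\frac{\ell(z)}{8\kappa}-\frac{5\kappa}d,\qquad\frac1\lambda=\max\Big\{1,\frac{1+\delta}v\Big\},\qquad g(z)=\Big(1-\frac1z\Big)\ell(z).\tag{7}$$

The function $g$ is nonnegative and vanishes only at $z=1$.

**Theorem 4.6 (The wrong variance produces volume).** *Under the hypotheses of Theorem 3.1, the function $\lambda$ in Eq. 7 is admissible, and almost everywhere*

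$$\frac\kappa{nd}\mathcal D_\lambda\ge\frac\Pi{64}-C\varepsilon,\qquad\Pi\overset{\rm def}{=}g(z)+\kappa(v-1)_++\frac{1-\lambda}z\big(\sigma+|\bar y|^2\big).$$

Combined with Lemma 4.4, this gives $\langle\Pi\rangle\le C\varepsilon$, from which Theorem 3.1 follows.

### 4.3. Repulsion in Finite Dimension

Let $M=(S+n)/n$ be the mean row sum of $K$. The heuristic factor $e^{A/2}$ of Sec. 3.2 is essentially a lower bound for every configuration.

**Lemma 4.7 (Row sums are large).** *If $\kappa=\log n$ and $A>1$, every $X\in\Omega$ satisfies*
$$\log M\ge A/2-2\sqrt A-3A\kappa/d.$$

**Lemma 4.8 (Large row sums prevent collapse).** *Let $d\ge36$ and $\kappa\le d/12$, and suppose $M\ge M_0\ge16$ throughout $\Omega$. Put $\eta=(1-(V+4\kappa)/d)_+$. For almost every initialisation,*
$$\langle\eta^2\rangle\le\frac{6d}{M_0\kappa}\Big(3+\frac{6\langle v\rangle}{\sqrt d}\Big).$$

Theorems 3.4 and 3.5 follow from these bounds (Appendix A.10).

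## 5. Conclusion

On a standard Gaussian, default SVGD needs $\exp(\Theta(\sqrt{d\log d}))$ particles to avoid variance collapse. With polynomially many, $n\ge d$, its total variance is asymptotic to $\log n$. The cause is the factor $\log n$ in the median heuristic.

Our results concern time averages of the continuous-time flow. They do not show that trajectories converge, and they do not cover adaptive step sizes. The absolute constants are far from optimised. We conjecture that the threshold is sharp at $\log n=\sqrt{d\log d}$, but have proved this constant only for the upper bound.

## A. Supplementary Proofs

### A.1. Proof of Lemma 4.1 (Median versus Mean)

At least half of the pairs have $s_{ij}\le\kappa$, and at least half have $s_{ij}\ge\kappa$. This gives $D\ge\frac12$ and $s_0\ge\kappa/2$.

For a uniformly random pair $i\ne j$, the variable $L=e^{\kappa-s_{ij}}/D$ has mean one. By Jensen's inequality,
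$$0\le\mathbb E[L\log L]=\kappa-\log D-s_1,\qquad0\le\mathbb E[-\log L]=s_0-\kappa+\log D.$$
Adding gives $\sigma=\mathbb E[(L-1)\log L]$. The function $(L-1)\log L$ is nonnegative, decreasing on $(0,1]$ and increasing on $[1,\infty)$. Each of the events $L\le1/D$ and $L\ge1/D$ has probability at least $\frac12$. Hence $\sigma\ge\frac12(1-1/D)\log D$. The bound on $\bar r$ follows from Eq. 4 and $n\ge10$. ∎

### A.2. Proof of Lemma 4.2 (Energy Bounds)

**(a)** Since $e^G\ge1+G$, we have $S+n\ge W^2+|\sum_iw_iy_i|^2$. Since $Ge^G\ge G$,
$$\Gamma\ge\sum_{i\ne j}w_iw_jG_{ij}=\Big|\sum_iw_iy_i\Big|^2-\sum_ir_ie^{-r_i}.$$
Finally, $re^{-r}\le\min\{1/e,e^{-r/2}\}$.

**(b)** For points $y,y'$, write $G=y^\top y'$, $\rho=|y|^2+|y'|^2$ and $\gamma=1+\alpha$. For an entire function $f$, direct differentiation gives

$$\begin{aligned}u_f(y,y')&\overset{\rm def}{=}(\nabla_y-\alpha y)^\top(\nabla_{y'}-\alpha y')\big[e^{-\rho/2}f(G)\big]\\&=e^{-\rho/2}\big[(d-\gamma\rho)f'(G)+Gf''(G)+\gamma^2Gf(G)\big].\end{aligned}$$

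In particular, $U(\alpha)=\sum_{i\ne j}u_{\exp}(y_i,y_j)$ and $u_{\exp}(y_i,y_i)=d+\alpha^2r_i$.

Suppose $f$ is a polynomial with nonnegative coefficients. Then $e^{-\rho/2}f(G)$ is a finite sum of products $\phi(y)\phi(y')$. So $u_f$ is a sum of inner products $(\nabla\phi(y)-\alpha y\phi(y))^\top(\nabla\phi(y')-\alpha y'\phi(y'))$, and is a positive semidefinite kernel. Taking limits of Taylor polynomials shows the same for $u_{\exp}$, which proves (b).

**(c)** Split $e^G=P(G)+Q(G)$, where $P(G)=\sum_{k<N}G^k/k!$. We bound the two contributions separately.

*The polynomial part.* Positive semidefiniteness gives $\sum_{i\ne j}u_P(y_i,y_j)\ge-\sum_iu_P(y_i,y_i)$. On $[0,\infty)$ we have $0\le P''\le P'\le P\le\exp$. For $\alpha\ge3$ we have $1+\gamma^2\le2\alpha^2$. Therefore
$$u_P(y_i,y_i)\le d+2\alpha^2r_ie^{-r_i}P(r_i).$$
If $J$ is Poisson with mean $r$, then $\mathbb E[2^{-J}]=e^{-r/2}$, and so
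$$re^{-r}P(r)=\mathbb E[J\mathbf 1_{J\le N}]\le N\min\{1,2^Ne^{-r/2}\}.$$
The polynomial part thus contributes at least $-nd/\alpha-2\alpha N\min\{n,2^NW\}$ to $U/\alpha$.

*The tail.* It remains to show that $u_Q/\alpha\ge-2n^{-2}$ pointwise. Taylor's formula gives
$$Q(G)=\frac{G^N}{(N-1)!}\int_0^1(1-t)^{N-1}e^{tG}\,dt.$$
The same formula with $N-1$ and $N-2$ in place of $N$ represents $Q'$ and $Q''$. Since $N\ge3$ is odd, $GQ$, $Q'$ and $GQ''$ are all nonnegative. Hence
$$u_Q\ge\gamma e^{-\rho/2}\big(\gamma|G||Q|-\rho Q'\big).$$
The right side vanishes at $G=0$. For $G\ne0$, logarithmic differentiation of Taylor's formula gives $Q'\le(1+N/|G|)|Q|$. So $u_Q<0$ requires $\gamma G^2<\rho(|G|+N)$. For $\gamma\ge16$ this implies
$$|G|\le\rho/\gamma+\sqrt{\rho N/\gamma}\le(\rho+N)/\sqrt\gamma .$$
In that case, with $\beta=\sqrt\gamma/4\ge1$,
$$Q'\le\sum_{k\ge N-1}\frac{|G|^k}{k!}\le\beta^{1-N}e^{\beta|G|}\le\beta^{1-N}e^{(\rho+N)/4}.$$
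It follows that
$$u_Q/\alpha\ge-(\gamma/\alpha)\,\rho e^{-\rho/4}\,\beta^{1-N}e^{N/4}\ge-2\beta^{1-N}e^{N/4}.$$
Since $N-1\ge2N/3$, a large absolute $\alpha_0$ ensures $\beta^{1-N}e^{N/4}\le e^{-200N}\le n^{-2}$. ∎

### A.3. Proof of Lemma 4.3 (The Flow Is Global)

The median is Lipschitz in its arguments, so $F$ is locally Lipschitz on $\Omega$. Symmetrising $\sum_ix_i^\top F_i$ gives Eq. 5. Now $E\le n^2/e$, $\Gamma\ge-n/e$ and $h=m/\bar r\le m/0.45$. These give $\dot m\le n-m/3$. So solutions are bounded, and a global solution has $\limsup m\le3n$.

Suppose the maximal existence time $t_*$ in $\Omega$ is finite. We first show that $X(t)$ converges as $t\uparrow t_*$. Let $f$ be smooth and convex on a ball containing the trajectory. The repulsive terms contribute
$$\frac1h\sum_{i<j}K_{ij}\big(\nabla f(x_i)-\nabla f(x_j)\big)^\top(x_i-x_j)\ge0$$
to the derivative of $\sum_if(x_i)$, and the other terms are bounded. Hence $\sum_if(x_i(t))$ converges.

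On a ball, every polynomial is a difference of two smooth convex functions. The empirical measure therefore converges weakly, to a measure with finite support. The limit set of each particle is connected and lies in this support, so each particle converges. Maximality of $t_*$ then forces $h\to0$.

Group the particles by their limits. Let $Y(t)$ be the sum of squared distances from the particles to their group means, so that $Y\to0$. Pairs in different groups have $s_{ij}\to\infty$ and $K_{ij}/h\to0$. At every time some pair has $\kappa\le s_{ij}\le2\kappa$, and near $t_*$ that pair lies within one group. For a constant $C'$ depending on the trajectory, and for $t$ near $t_*$,
$$\tfrac12\dot Y\ge\sum_{i,j\text{ in the same group}}K_{ij}s_{ij}-C'\sqrt Y\ge\kappa e^{-2\kappa}-C'\sqrt Y>0 .$$
A nonnegative, strictly increasing function cannot tend to zero. This is a contradiction. ∎

### A.4. Proof of Lemma 4.4 (Volume Budget)

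We use Liouville's formula for locally Lipschitz vector fields (see, e.g., Ambrosio & Crippa, 2014). The flow map $\Phi_T:\Omega\to\Omega$ is injective and locally bi-Lipschitz, and for almost every $X$ its Jacobian determinant is $\exp\int_0^T\operatorname{div}F(\Phi_tX)\,dt$.

Preimages of null sets under $\Phi_t$ are null. By Fubini's theorem, almost every trajectory spends zero time in any given null set. Inequalities that hold almost everywhere may therefore be integrated along almost every trajectory.

A change of variables gives
$$\int_\Omega e^{-\psi(X)}\exp\Big(\int_0^T\mathcal D_\lambda(\Phi_tX)\,dt\Big)dX=\int_{\Phi_T(\Omega)}e^{-\psi}\le\int_\Omega e^{-\psi},$$
which is the first claim. Consequently $\sum_{T\in\mathbb N}T^{-2}\exp\int_0^T\mathcal D_\lambda\,dt$ is finite almost everywhere, which gives the second. ∎

### A.5. Proof of Lemma 4.5 (Formula for the Volume Production)

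With $h$ held fixed,
$$\operatorname{div}_{x_i}F_i=-d+\sum_{j\ne i}K_{ij}\Big[\frac{d-2s_{ij}}h+(y_i-y_j)^\top y_j\Big].$$
Sum over $i$, symmetrise, and add the term $R=\sum_i\nabla_{x_i}h^\top\partial_hF_i$. This gives
$$\operatorname{div}F=-nd+\frac{dS-2E}h-E+R.$$
By Eq. 5, $\nabla\psi^\top F=(E-h\Gamma-nm)/\lambda$. Also,
$$\frac{U(\alpha)}\alpha=\lambda\frac{dS-2E}h-2E+\frac{h\Gamma}\lambda.$$
These three identities give Eq. 6.

Almost everywhere the pairwise distances are distinct. Then $h$ is locally the average of $|x_a-x_b|^2/2\kappa$ over one or two middle pairs $(a,b)$, each with $|y_a-y_b|\le2\sqrt\kappa$. So $R$ is the corresponding average of $\kappa^{-1}(y_a-y_b)^\top(\zeta_a-\zeta_b)$, where
$$\zeta_a=\sqrt h\,\partial_hF_a=\sum_jK_{aj}\Big[\frac{(s_{aj}-1)(y_a-y_j)}h-s_{aj}y_j\Big].$$
Both $e^{-s}|s-1|\sqrt{2s}$ and $se^{-s}$ are at most one, so $|\zeta_a|\le n(1/h+\sqrt{\bar r})$. Hence $|R|\le4n\kappa^{-1/2}(1/h+\sqrt{\bar r})$. The stated bound follows from $\sqrt{\bar r}=\sqrt{dv/h}\le\frac12\sqrt d\,(v+1/h)$. ∎

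### A.6. Proof of Theorem 4.6 (The Wrong Variance Produces Volume)

We take $c_0$ small and $d_0$ large. Since $n\kappa\ge d$, both $n$ and $\kappa$ are then large. We abbreviate $\ell=\ell(z)$ and $g=g(z)$.

**Preliminaries.** We have $z=vd/\kappa\le vn$. For $v\le2$ this gives $|\delta|\le\frac14$. For $v\ge2$ it gives $1+\delta\le\frac98+\frac18\log v<v$, so that $\lambda=1$.

Put $b=d/\alpha=\bar r\lambda/v$. Since $v/\lambda=\max\{v,1+\delta\}$ and $\bar r\ge0.45\kappa$,
$$v\le2\quad\Longrightarrow\quad b\ge\kappa/5\ \text{ and }\ \lambda\le4v/3.\tag{8}$$
Also $S=(n-1)D\ge n/3$, so Lemma 4.2(a) gives $W\le2\sqrt S$.

Let $\Delta$ and $B$ be the first and third terms of Eq. 6, multiplied by $\kappa/nd$. Then
$$\Delta=\kappa(v/\lambda-1)=\max\{\kappa(v-1),\ \ell/8-5A\}.$$

**Admissibility.** Under the measure $e^{-\psi}dX$, the variable $\xi=\log m$ has density proportional to $e^{\chi(\xi)}$, where $\chi=nd\xi/2-\psi$. We have
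$$\chi'=-\frac{nd}{2\kappa}\Delta,\qquad\chi'\ge1\ \text{ for }m\le\kappa,\qquad\chi'\le-1\ \text{ for }m\ge2d.\tag{9}$$
The two inequalities hold because $\Delta\le-5A$ in the first range and $\Delta\ge\kappa$ in the second. So $e^{-\psi}$ is integrable.

**Step 1: the Stein energy.** We show that
$$\frac\kappa{nd}\frac{U(\alpha)}\alpha\ge\frac{\kappa b}{24d}\mathbf 1_{b\ge4s_1}-\frac{\kappa v}8\mathbf 1_{v>2}-C\varepsilon.\tag{10}$$

First suppose $b\ge4s_1$. Since $2s_1/d\le\frac14$,
$$\frac U\alpha=bS\Big(1-\frac{2s_1}b-\frac{2s_1}d\Big)+\alpha\Gamma\ge\frac{bS}4-\alpha W.$$

- If $v>2$, then $\alpha=h$ and $\alpha W\le hn=nm/\bar r\le nm/8$.
- If $v\le2$, then $\alpha W\le2(d/b)\sqrt S\le bS/8+8d^2/b^3$. By Eq. 8 and $d\le n\kappa$, the last term is at most $(nd/\kappa)(1000/\kappa)$.

In both cases Eq. 10 follows from $S\ge n/3$.

Now suppose $b<4s_1$. Then $b<8\kappa$, so $\alpha\ge d/8\kappa\ge\alpha_0$ and Lemma 4.2(c) applies. Its first two error terms total $2+nb\le10A\cdot nd/\kappa$. For the third, recall that $N\le\kappa/100+4$.

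- If $v>2$, then $2\alpha Nn=2nmN/\bar r\le nm/8$.
- If $v\le2$, then $s_1>b/4\ge\kappa/20$. Lemma 4.1 gives $D\le e^{\kappa-s_1}\le n^{19/20}$, so $W\le2n^{39/40}$. Also $2^N\le16n^{1/100}$ and $\alpha\le5d/\kappa$. Hence $2\alpha N2^NW\le Cd\,n^{0.985}\le(nd/\kappa)(C/\kappa)$.

This proves Eq. 10.

**Step 2: drift against repulsion.** We show that
$$\Delta+B-\frac{\kappa v}8\mathbf 1_{v>2}\ge\frac\Pi{32}-6A.\tag{11}$$

Suppose $\lambda=1$. Then $B=0$ and $v\ge\frac34$, so $z\ge2$ and $\ell\ge g$. Therefore
$$\Delta+5A\ge\max\{g/8,\ \kappa(v-1)_+\}\ge\tfrac1{32}g+\tfrac34\kappa(v-1)_+ .$$
Eq. 11 follows because $v/8\le(v-1)/4$ when $v>2$.

For the rest of this step suppose $\lambda<1$. Then $v<2$, $\Delta=\ell/8-5A$ and $1/\lambda=(1+\delta)d/m$. Put $\theta=(1-\lambda)(1-1/n)$. Using $1/h=\bar r/m$ and $S=(n-1)D$,
$$\begin{aligned}B&=\frac{\theta D}z\Big[\Big(1-\frac{2s_1}d\Big)\bar r-(1+\delta)s_1\Big]\\&=\frac{\theta D}z\Big[\Big(1-\frac{2s_1}d\Big)(\bar r-s_1)+\frac{(5\kappa-2s_1)s_1}d-\frac{\ell s_1}{8\kappa}\Big].\end{aligned}$$
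By Eq. 4, $\bar r-s_1=(1-\frac1n)\sigma+|\bar y|^2-s_1/n$. The last term is absorbed, because $(5\kappa-2s_1)/d\ge\kappa/d\ge1/n$. Hence
$$B\ge\frac\theta z\Big[\frac34D\big(\sigma+|\bar y|^2\big)-\frac{\ell Ds_1}{8\kappa}\Big].\tag{12}$$

*Case $z\ge1$.* Lemma 4.1 gives $Ds_1/\kappa\le D-(D\log D)/\kappa\le\max\{D,1\}$. It follows that
$$\frac12D\sigma-\frac{\ell Ds_1}{8\kappa}\ge\frac14(D-1)\log D-\frac\ell8\max\{D,1\}\ge-\frac\ell8\sqrt z .$$
The last inequality is immediate if $D\le\sqrt z$. If $D>\sqrt z$, then $\log D\ge\ell/2$, and the middle expression is at least $-\ell/8$. Since $\theta\le1$ and $\frac\ell8(1-z^{-1/2})\ge g/16$, Eq. 12 gives
$$\Delta+B\ge\frac g{16}+\frac{\theta D}{8z}\big(\sigma+|\bar y|^2\big)-6A.\tag{13}$$

*Case $z<1$.* Put $u=1-z=-\ell$, so that $g=u^2/z$. We first check that $Ds_0/\kappa\ge\min\{D,1\}$, using Lemma 4.1:

- For $D\le1$, we have $s_0\ge\kappa$.
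- For $1\le D\le2$, we have $Ds_0/\kappa\ge D(1-\frac{\log D}\kappa)\ge D(3-D)/2\ge1$.
- For $D\ge2$, we use $s_0\ge\kappa/2$.

Let $a=(1-D)_+$. Lemma 4.1 gives $D\sigma\ge a^2/2$. Substituting $s_1=s_0-\sigma$,
$$\frac58D\sigma+\frac{uDs_1}{8\kappa}\ge\frac12D\sigma+\frac{uDs_0}{8\kappa}\ge\frac{a^2}4+\frac{u(1-a)}8\ge\frac u8\Big(1-\frac u8\Big).$$
By Eq. 8, $1-\theta\le\lambda+1/n\le3\kappa/d$. Therefore
$$-\frac u8+\frac\theta z\cdot\frac u8\Big(1-\frac u8\Big)\ge\frac u{8z}\Big(\frac{7u}8-\frac{3\kappa}d\Big)\ge\frac g{16}-A .$$
For the last inequality, either $u\ge8\kappa/d$ and the bracket is at least $u/2$, or $u<8\kappa/d\le\frac12$ and $u/z\le1$. With Eq. 12, this proves Eq. 13 in this case too.

To pass from Eq. 13 to Eq. 11, note that $\theta D\ge(1-\lambda)/4$. Also, if $v>1$, then $z\ge2$ and $\kappa(v-1)<\kappa\delta\le\ell/8\le g$.

**Step 3: the moving bandwidth.** Put $\Pi'=\Pi+(\kappa b/d)\mathbf 1_{b\ge4s_1}$. Adding Eqs. 10 and 11,
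$$\frac\kappa{nd}(\mathcal D_\lambda-R)\ge\frac{\Pi'}{32}-C\varepsilon .$$
We claim that $v+1/h\le5(1+\Pi')$. Clearly $v\le1+\Pi'$. For $1/h$ there are two cases.

- If $\lambda\ge\frac12$, then $1/h=b/(\lambda d)\le2b/d$. This is at most $2\Pi'$ when $b\ge4s_1$, and at most $16\kappa/d\le1$ otherwise.
- If $\lambda<\frac12$, then $1/h=\bar r/(\kappa z)\le(s_1+\sigma+|\bar y|^2)/(\kappa z)\le2/z+2\Pi$. Since $1/z\le2+g$, this is at most $4+4\Pi$.

Lemma 4.5 now gives $\frac\kappa{nd}|R|\le30\sqrt{\kappa/d}\,(1+\Pi')$. We have $\sqrt{\kappa/d}=\sqrt{A/\kappa}\le\varepsilon$, and $30\sqrt{\kappa/d}\le30\sqrt{c_0}\le\frac1{64}$. The theorem follows. ∎

### A.7. Proof of Theorem 3.1 (Logarithmic Law)

We first show that
$$\omega\le2\Pi+2\sqrt\Pi.\tag{14}$$
Recall that $V/\kappa=z-|\bar x|^2/\kappa\in[0,z]$. If $z>2$, then $\omega\le\log z\le2g$.

If $z\le2$, then $\omega\le|V/\kappa-1|\le|z-1|+|\bar x|^2/\kappa$. In this range $|z-1|\le2\sqrt g$. By Eq. 8, $(1-\lambda)/z\ge\frac14$, so $|\bar y|^2\le4\Pi$. As $\bar r\ge8$, we get $|\bar x|^2/\kappa=z|\bar y|^2/\bar r\le\Pi$. This proves Eq. 14.

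**(a)** Theorem 4.6 and Lemma 4.4 give, for almost every initialisation,
$$\langle\Pi\rangle\le C\varepsilon.\tag{15}$$
Restricting to integer times does not affect the long-run average of a nonnegative function. Eq. 14 and Jensen's inequality complete the proof.

**(b)** Let $H=(nd/\kappa)(\log d)^2$ and $I=[\log d+1/\kappa,\ \log d+2/\kappa]$. We bound $\nu_\lambda(\xi\in I)$ from below using Eq. 9.

The function $\chi$ attains its maximum at some $m\in[\kappa,d]$. On $\kappa\le m\le de^{2/\kappa}$ we have $\Delta\le\log d$. Hence $\chi\ge\max\chi-H$ on $I$. Moreover $\int e^{\chi-\max\chi}d\xi\le2+\log(2d)$. Therefore
$$\nu_\lambda(\xi\in I)\ge\frac{e^{-H}}{\kappa(2+\log(2d))}\ge e^{-2H}.$$

The density $dp^{\otimes n}/d\nu_\lambda\propto e^{\psi-nm/2}$ is a nondecreasing function of $m$, because $\lambda\le1$. It integrates to one against $\nu_\lambda$, so it is at most $e^{2H}$ on $\{m\le de^{1/\kappa}\}$. Under $p^{\otimes n}$, the complement of this set has probability at most $2\kappa^2/nd$, by Chebyshev's inequality. Lemma 4.4 and Markov's inequality give
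$$p^{\otimes n}\Big(\int_0^T\mathcal D_\lambda\,dt\ge3H\Big)\le\frac{2\kappa^2}{nd}+e^{2H}e^{-3H}\le\frac1d .$$
Outside this event, Theorem 4.6 gives $\frac1T\int_0^T\Pi\,dt\le C\varepsilon_T$. Apply Eq. 14 and Jensen's inequality. ∎

### A.8. Proof of Lemma 4.7 (Row Sums Are Large)

Let $Z(t)=n^{-2}\sum_{i,j}e^{-ts_{ij}}$, with the diagonal included, so that $M=nZ(1)$. Let $\mathbb P_t$ be the law on ordered pairs with weights proportional to $e^{-ts_{ij}}$. Its mean $\mu(t)=\mathbb E_t[s]=-Z'(t)/Z(t)$ is positive and satisfies $\mu'=-\operatorname{Var}_t(s)$. We claim that
$$\mu'\le-\mu^2/d.\tag{16}$$

First let $y,y'$ be independent with a common finitely supported law, of covariance $\Sigma$. After centring, $s=\frac12|y|^2+\frac12|y'|^2-y^\top y'$, and the three terms are uncorrelated. Thus
$$\operatorname{Var}(s)\ge\operatorname{tr}\Sigma^2\ge(\operatorname{tr}\Sigma)^2/d=(\mathbb E s)^2/d.$$

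Next, for $\zeta\sim\mathcal N(0,I_d)$, the positive features $\phi_\zeta(y)=\exp(\sqrt t\,\zeta^\top y-t|y|^2)$ satisfy $e^{-ts_{ij}}=\mathbb E[\phi_\zeta(y_i)\phi_\zeta(y_j)]$. So $\mathbb P_t$ is a mixture of laws under which the two points are independent and identically distributed. The law of total variance and Jensen's inequality give Eq. 16.

Put $t_0=A^{-1/2}$ and $\kappa'=\kappa+1/t_0\le2\kappa$. At least half of all ordered pairs have $s_{ij}\le\kappa$, so $Z(t_0)\ge\frac12e^{-t_0\kappa}$. Hence $\int_0^{t_0}\mu\le t_0\kappa'$. As $\mu$ is decreasing, $\mu(t_0)\le\kappa'$.

For $t\ge t_0$, Eq. 16 then gives $\mu(t)\le\kappa'/(1+(t-t_0)\kappa'/d)$. Integrating,
$$-\log Z(1)\le t_0\kappa'+d\log\Big(1+\frac{(1-t_0)\kappa'}d\Big)\le\kappa'-\frac{(1-t_0)^2\kappa^2}{2d}+\frac{8\kappa^3}{3d^2}.$$
Since $\log M=\kappa+\log Z(1)$ and $(1-t_0)^2A/2\ge A/2-\sqrt A$, the claim follows. ∎

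### A.9. Proof of Lemma 4.8 (Large Row Sums Prevent Collapse)

Take $\lambda\equiv1$, and let $q(\alpha)=U(\alpha)+nd+\alpha^2n\bar r$. Eq. 6 becomes
$$\mathcal D_1=q(h)/h-nd-nd/h+R.$$
By Lemma 4.2(b), the quadratic $q$ is nonnegative. Its linear coefficient is $-2E$, and its constant term is $q(0)=ndM-2E\le ndM$. Its discriminant is nonpositive, so $q(0)q(h)\ge(q(0)-hE)^2$.

Put $\mu=E/(nM)$. Since $d\ge36$, Lemma 4.5 gives $|R|/nd\le6v/\sqrt d+1/h$. Therefore
$$\frac{\mathcal D_1}{nd}\ge\Theta-1-\frac2h-\frac{6v}{\sqrt d},\qquad\Theta\overset{\rm def}{=}\frac Mh\Big(1-\frac{(2+h)\mu}d\Big)^2 .$$

We have $\mu\le s_1\le2\kappa$. In the notation of Appendix A.8, $\mu=\mu(1)\le\mu(0)=V/h$. So $(2+h)\mu\le V+4\kappa$. Eq. 4 and Lemma 4.1 give $h\le3V/\kappa$, which is at most $3d/\kappa$ whenever $\eta>0$. Hence $\Theta\ge M_0\kappa\eta^2/3d$.

If $h\ge1$, then $2/h\le2$. If $h<1$, then $(2+h)\mu\le6\kappa\le d/2$, so $\Theta/2\ge M/(8h)\ge2/h$. In both cases,
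$$\frac{\mathcal D_1}{nd}\ge\frac{M_0\kappa}{6d}\eta^2-3-\frac{6v}{\sqrt d}.$$
Average over time and apply Lemma 4.4. ∎

### A.10. Proofs of Theorems 3.4 and 3.5 (Escaping Collapse)

**Theorem 3.4.** The hypotheses of Theorem 3.1 hold for large $d$. Since $V/d\le v$, Eq. 15 gives
$$\langle(V/d-1)_+\rangle\le\langle(v-1)_+\rangle\le C\varepsilon/\kappa=C(\kappa/d+\kappa^{-2})=o(1).$$
In particular, $\langle v\rangle\le2$ for large $d$.

Next, $A\ge(1+\tau)^2\log d$ and $\kappa/d\to0$. By Lemma 4.7, we may take $M_0=d^{(1+\tau)/2}$ for large $d$. Since $\kappa\ge\sqrt d$, Lemma 4.8 gives $\langle\eta^2\rangle\le Cd^{-\tau/2}$. Therefore
$$\langle(1-V/d)_+\rangle\le\langle\eta^2\rangle^{1/2}+4\kappa/d=o(1).\qquad∎$$

**Theorem 3.5.** With $\kappa=1$, at least half of the entries of $K$ are at least $1/e$. So we may take $M_0=n/6\ge16$. Lemma 4.3 gives $\langle v\rangle\le3n/d$. Lemma 4.8 then yields
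$$\langle\eta^2\rangle\le\frac{108d}n+\frac{648}{\sqrt d}.$$
The claim follows from $(1-V/d)_+\le\eta+4/d$. ∎
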